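\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\post}{\widehat{\rho}_\lambda}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}
\newtheoremstyle{cstyle}{\topsep}{\topsep}{\itshape}{}{\bfseries}{.}{.5em}{\thmname{#1}\thmnumber{#2}}
\theoremstyle{cstyle}
\newtheorem{cond}{C}
\allowdisplaybreaks

\title{Recovery of the Parts in Quasi-Bayesian Non-Negative Matrix Factorization}
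\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Quasi-Bayesian non-negative matrix factorization is known to estimate the target matrix at a nearly optimal rate. We study whether it finds the individual parts. With a gamma prior of shape smaller than one, the quasi-posterior discards the superfluous columns and recovers every part at the optimal rate, under an identifiability condition which is much weaker than uniqueness of the factorization and cannot be removed. With the exponential prior, it satisfies an oracle inequality for an explicit criterion of volume and mass. It then recovers the parts when the aspect ratio of the matrix is above a threshold and excludes them below, which may happen even when the factorization is unique. Above the threshold, the row-wise variational approximation recovers the parts, whereas the entrywise one can fail.
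\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) writes an $m_1\times m_2$ matrix $M$ as a sum of a few non-negative matrices of rank one,
$$ M\simeq UV^\top=\sum_{\ell=1}^K U_{\cdot,\ell}V_{\cdot,\ell}^\top . $$
Following \cite{LS}, we call these terms the \emph{parts}. They are the reason to prefer NMF to a truncated singular value decomposition, which approximates $M$ at least as well. However, $M$ determines them only under restrictive conditions \citep{DS,Lau,HSS}. For instance, as soon as one of the two factors has no zero entry, a factorization with several parts belongs to a continuum of exact factorizations.
\medskip

Bayesian methods are widely used for NMF, usually with exponential or gamma priors \citep{Sch,Cem,Bro}. \cite{AG} proved an oracle inequality for a quasi-Bayesian estimator built on a hierarchical version of these priors. Their bound concerns the product $UV^\top$ only. They observe that the parts are interpreted in practice even when they are not unique, they expect the prior to shrink superfluous columns, and they ask whether variational approximations are valid. One may hope that a posterior distribution spreads over the competing factorizations and so reports the ambiguity \citep{MD}. This is what happens in partially identified models of fixed dimension \citep{MS}.
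\medskip

We describe the parts drawn from the quasi-posterior of \cite{AG} when both dimensions are large. The answer depends on the shape $a$ of the gamma prior.
\begin{enumerate}
\item When $a<1$, the quasi-posterior recovers the number of parts, and each part at the optimal rate, as soon as the zeros of the factors identify them (Theorem~\ref{thm_gamma}). Neither uniqueness nor separability is needed.
\item When $a=1$, it concentrates on the near-minimizers of an explicit criterion (Theorem~\ref{thm_oracle}). In the standard setting with one scattered and one positive factor, it finds the true parts when $m_1/m_2$ is above a threshold, and gives them vanishing probability below (Theorem~\ref{thm_threshold}). Square matrices are always on the wrong side. The failure can persist when the factorization is unique (Corollary~\ref{coro}).
\item Above the threshold, variational Bayes recovers the parts if it keeps the dependence inside each row of the factors. The fully factorized version can miss them at every aspect ratio (Theorem~\ref{thm_vb}).
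\end{enumerate}

The closest results are the following. Identifiability through sparsity or through a minimal volume is well understood in the noiseless case \citep{AbG,FHS}. \cite{Wu} and \cite{Chen} showed that integrating out one factor produces a volume penalty on the other. The latter deduce rates for a maximum integrated likelihood estimator in topic models with a known number of topics. \cite{Ngu} proved posterior contraction of the topic polytope in well-specified admixture models. Here both factors are integrated out, both dimensions grow, the number of parts is unknown, and the true factors do not follow the prior. The volume then competes with a second term, and this creates the threshold.

For Bayesian NMF itself, \cite{Hay} and \cite{HME} study the free energy in fixed dimension. The emptying of superfluous components was established for mixtures by \cite{RM}. For variational Bayes, \cite{AR} give rates for the product in matrix completion, and \cite{GJM} exhibit an instability of topic models at low signal strength, whereas our signal is strong. To our knowledge, Theorems~\ref{thm_gamma}--\ref{thm_vb} are new.
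\medskip

Section~\ref{sec_not} sets up the model and the prior. The main results are in Section~\ref{sec_main}, variational algorithms are discussed in Section~\ref{sec_algo}, and all the proofs are gathered in Section~\ref{sec_proofs}.

\section{Notation}
\label{sec_not}

We put $n=m_1+m_2$ and $\varepsilon_n=\sqrt{\log(n)/n}$. For a matrix $A$, we write $A_\ell$ for its $\ell$-th column, $\bar A_\ell$ for the average entry of this column, $A_S$ for the columns indexed by a set $S$, $A_{I,J}$ for a submatrix, and $s_k(A)$ for the $k$-th largest singular value. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$. The Euclidean norm of a vector is $|x|$, its negative part is $x_-$, and $\mathbf 1$ is the vector of ones. The Kullback-Leibler divergence is denoted by $\cK$.

\subsection{Model}

We observe $Y=M+\cE$ and make the following assumptions.

\begin{cond}\label{c_noise}
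For every matrix $A$, $\E\exp\langle\cE,A\rangle_F\le\exp(\sigma^2\|A\|_F^2/2)$.
\end{cond}

The entries of $\cE$ may be dependent. The noise of \cite{AG} has independent entries with a Stein kernel bounded by $1$, so it satisfies C\ref{c_noise} with $\sigma=1$.

\begin{cond}\label{c_signal}
$M=U^\star V^{\star\top}$, where $U^\star$ and $V^\star$ have $r$ columns, their entries lie in $[0,L]$, and $s_r(U^\star)\wedge s_r(V^\star)\ge\sqrt n/L$.
\end{cond}

This forces $m_1$ and $m_2$ to be of order $n$. We say that \emph{the factors are random} when:
\begin{itemize}
\item the rows of $U^\star$ and $V^\star$ are copies of two fixed bounded random vectors $u$ and $v$ in $\R_+^r$, with $\E(uu^\top)$ and $\E(vv^\top)$ invertible;
\item all these rows and $\cE$ are independent;
\item $n\to\infty$ and $m_1/m_2\to\kappa\in(0,\infty)$.
\end{itemize}
In this case C\ref{c_signal} holds for some $L$ with probability tending to one.

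\subsection{Prior}

Fix $K\ge r$. The prior $\pi$ is that of \cite{AG}. The scales $\gamma_1,\dots,\gamma_K$ are independent with density $h$. Given the scales, the entries of $U$ and $V$ are independent, and those in column $\ell$ have density $\gamma_\ell^{-1}f(\cdot/\gamma_\ell)$.

\begin{cond}\label{c_prior}
$f(x)=x^{a-1}e^{-x}/\Gamma(a)$ with $0<a\le1$. The density $h$ is continuous and positive on $(0,\infty)$, and $h(x)\ge\alpha x^\beta$ on $(0,1]$ for some $\alpha,\beta>0$.
\end{cond}

Any gamma density may be taken for $h$. The case $a=1$ is the exponential prior.

\subsection{Quasi-posterior and loss}

\begin{dfn}
For a fixed $0<\lambda\le1/(2\sigma^2)$, the quasi-posterior is
$$ \post(U,V,\gamma)\propto\exp\left[-\lambda\|Y-UV^\top\|_F^2\right]\pi(U,V,\gamma). $$
With $U^\star_\ell=0$ and $V^\star_\ell=0$ for $\ell>r$, the error on the parts is defined by
$$ d^2(U,V)=\min_{\tau}\sum_{\ell=1}^K\left\|U_{\tau(\ell)}V_{\tau(\ell)}^\top-U^\star_\ell V_\ell^{\star\top}\right\|_F^2, $$
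where $\tau$ ranges over the permutations of $\{1,\dots,K\}$.
\end{dfn}

The range of $\lambda$ covers the choice $1/(4\sigma^2)$ of \cite{AG}, as well as the true posterior under Gaussian noise. Each true part has a norm of order $n$. We therefore say that a data-dependent distribution $q$ \emph{recovers the parts} if $q(d>\delta n)\to0$ in probability for every $\delta>0$. It \emph{excludes the parts} if $q(d\le\delta n)\to0$ in probability for some $\delta>0$.

Throughout, $c$ and $C$ denote positive constants. They may depend on $K$, $L$, $\sigma$, $\lambda$, the prior and the laws of $u$ and $v$, but not on $n$.

\section{Recovery of the parts}
\label{sec_main}

We start with $a<1$. The next assumption says that the factors are generic apart from their zeros.

\begin{cond}\label{c_generic}
Given the set of its zero coordinates, the other coordinates of $u$ have a bounded joint density. The same holds for $v$.
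\end{cond}

\begin{thm}\label{thm_gamma}
Assume that the factors are random and that C\ref{c_noise}, C\ref{c_prior} and C\ref{c_generic} hold with $a<1$. If
\begin{equation}\label{eq_ident}
\Pb(u_j>0,\ u_k=0)+\Pb(v_k>0,\ v_j=0)>0\quad\text{for all }j\ne k,
\end{equation}
then, with probability tending to one,
$$ \post\left(d^2(U,V)>Cn\right)\le e^{-n}. $$
If \eqref{eq_ident} fails and the non-zero coordinates of $v$ are bounded away from $0$, then other random factors satisfying C\ref{c_generic} give the same matrix $M$, with parts at distance at least $cn$. No method can recover both sets of parts.
\end{thm}

Uniqueness of the factorization requires, for every $j\ne k$, rows of \emph{both} types appearing in \eqref{eq_ident}, and even this is not sufficient \citep{Lau}. Here one type is enough. The prior knows neither $r$, nor which factor is sparse, nor where the zeros are.

The order $n$ cannot be improved. To see this, take Gaussian noise and reveal $V^\star$ and the zeros of $U^\star$. The data then carry at most $\frac k2\log(Cn)$ nats about a row of $U^\star$ with $k$ non-zero entries. By C\ref{c_generic} and Shannon's lower bound, each such row with $k\ge1$ is estimated with mean squared error at least $c/n$. Hence $M$ itself is estimated with mean squared error at least $cn$.
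\medskip

The exponential prior behaves differently. For factors with $r$ columns, define
\begin{equation}\label{eq_psi}
\Psi(U,V)=\sum_{\ell=1}^r\left(m_1\log\bar U_\ell+m_2\log\bar V_\ell\right)
+\frac{m_2}2\log\det\frac{U^\top U}n+\frac{m_1}2\log\det\frac{V^\top V}n .
\end{equation}
This criterion is unchanged when $(U_\ell,V_\ell)$ is replaced by $(tU_\ell,V_\ell/t)$, so it depends only on the parts. Let $\mathcal M_r^+$ be the set of pairs $(U^0,V^0)$ with $r$ columns such that all entries are at least $C_0\varepsilon_n$, every $\bar U^0_\ell$ lies in $[1/2,2]$, and $\|U^0V^{0\top}-M\|_F^2\le Ln$. The constant $C_0$ is fixed in Lemma~\ref{lem_family}.

\begin{thm}\label{thm_oracle}
Assume C\ref{c_noise}, C\ref{c_signal} and C\ref{c_prior} with $a=1$, and let $n$ be large enough. With probability at least $1-3/n$, the following event has $\post$-probability at least $1-e^{-\sqrt n}$. There is a set $S$ of $r$ columns such that
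\begin{equation}\label{eq_prune}
\|U_SV_S^\top-M\|_F^2+\|U_{S^c}V_{S^c}^\top\|_F^2\le Cn
\end{equation}
and
\begin{equation}\label{eq_oracle}
\Psi(U_S,V_S)\le\inf_{(U^0,V^0)\in\mathcal M_r^+}\left\{\Psi(U^0,V^0)+\lambda\|U^0V^{0\top}-M\|_F^2\right\}+C\sqrt n .
\end{equation}
\end{thm}

Since $\Psi$ varies by amounts of order $n$ between factorizations, the remainder is negligible. To read the criterion, consider the exact factorizations of $M$, normalized by $\bar U_\ell=1$. Then $\bar V_\ell$ is the average entry of part $\ell$, which we call its \emph{mass}. The sum of the masses and the product $\det(U^\top U)\det(V^\top V)$ are fixed by $M$. Up to a constant,
$$ \Psi(U,V)=\frac{m_1-m_2}2\log\det(V^\top V)+m_2\sum_{\ell=1}^r\log\bar V_\ell . $$
For $m_1>m_2$, the first term is the minimum-volume criterion of \cite{FHS}. The second one rewards unequal masses, and so pushes the large parts to absorb the small ones.
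\medskip

We now determine which term wins in the usual setting of minimum-volume NMF. Without loss of generality $\E(u)=\mathbf 1$, so that $p=\E(v)$ is the vector of the true masses.

\begin{cond}\label{c_scatter}
$r\ge2$, and there is $\eta>0$ such that $\sum_\ell u_\ell\ge\eta$ and $\min_\ell v_\ell\ge\eta$ almost surely. Moreover, any $x\in\R^r$ such that $u^\top x\ge0$ almost surely satisfies
$$ |x|+\eta\left(\|x\|_1-\|x\|_\infty\right)\le\mathbf 1^\top x . $$
\end{cond}

The last requirement is the ``sufficiently scattered'' condition of \cite{HSS}, with a margin. It holds in particular when there are \emph{pure rows}, meaning that each coordinate axis has positive probability under the law of $u$. Indeed, $x$ is then non-negative, and $|x|\le(\|x\|_1+\|x\|_\infty)/2$.

Let $\cG$ be the set of invertible $r\times r$ matrices $G$ such that $G^\top\mathbf 1=\mathbf 1$ and, almost surely, $G^\top u\ge0$ and $G^{-1}v\ge0$. Each $G\in\cG$ gives an exact factorization $(U^\star G,V^\star G^{-\top})$. Let $\cG_+$ be the subset on which all coordinates of $G^\top u$ and $G^{-1}v$ are bounded away from $0$, and let $\cP$ be the set of permutation matrices. Define
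$$ R(G)=1+\frac{\sum_\ell\log\left(p_\ell/(G^{-1}p)_\ell\right)}{\log(1/|\det G|)},\qquad
\kappa_-=\sup_{\cG_+\setminus\cP}R,\qquad\kappa_+=\sup_{\cG\setminus\cP}R . $$

\begin{thm}\label{thm_threshold}
Assume that the factors are random and that C\ref{c_noise}, C\ref{c_prior} and C\ref{c_scatter} hold with $a=1$. Then
$$ \frac{\max_\ell p_\ell}{\min_\ell p_\ell}<\kappa_-\le\kappa_+<\infty . $$
\begin{enumerate}
\item If $\kappa>\kappa_+$, then $\post$ recovers the parts. If moreover there are pure rows, then $\post(d^2>Cn\log n)\to0$ in probability.
\item If $\kappa<\kappa_-$, and in particular if $m_1=m_2$, then $\post$ excludes the parts.
\item If $r=2$, put $\bar s=\operatorname{ess\,inf}(v_1/v_2)$ and $\bar t=\operatorname{ess\,inf}(v_2/v_1)$. Then
$$ \kappa_-=\kappa_+=\max\left\{\frac{-\log(1-\bar s\,p_2/p_1)}{\log(1+\bar s)},\ \frac{-\log(1-\bar t\,p_1/p_2)}{\log(1+\bar t)}\right\}. $$
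\end{enumerate}
\end{thm}

\begin{rmk}\label{rmk_generic}
For any $r$, the two thresholds differ only in degenerate cases. If $v$ is replaced by $(1-\theta)v+\theta p$, then $\kappa_-=\kappa_+$ for all but countably many $\theta\in[0,1)$.
\end{rmk}

As an example, let $v$ be uniform on $[1,2]^2$. Let $u$ be $(\zeta,0)$ or $(0,\zeta)$ with equal probabilities, where $\zeta$ is uniform on $[1,3]$. Every row of $M$ is then a multiple of one of two profiles. The exponential prior finds these profiles if $\kappa>\log2/\log(3/2)\simeq1.71$, and excludes them for smaller $\kappa$. By Theorem~\ref{thm_gamma}, any fixed shape $a<1$ finds them at the optimal rate for every $\kappa$. The constants, and the required size of $n$, necessarily deteriorate as $a\to1$.

\begin{coro}\label{coro}
Under the assumptions of Theorem~\ref{thm_threshold}, the following holds.
\begin{enumerate}
\item Let $\kappa<\kappa_-$, and replace the first $r$ rows of both $U^\star$ and $V^\star$ by $\theta I_r$. The NMF of $M$ with $r$ parts is then unique. Yet $\post$ excludes the parts if the constant $\theta>0$ is small enough.
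\item Stack $k$ copies of $Y$ on top of each other, and take $\lambda\le1/(2k\sigma^2)$. If $k\kappa>\kappa_+$, the resulting quasi-posterior recovers the stacked parts.
\end{enumerate}
\end{coro}

\section{Variational algorithms for Bayesian NMF}
\label{sec_algo}

Variational Bayes (VB) replaces $\post$ by a minimizer of $\cK(q,\post)$ over a family of product distributions. We consider two families. In \emph{row-wise} VB, the rows of $U$, the rows of $V$ and the scales are independent. In \emph{entrywise} VB, which is used for instance by \cite{Bro}, all the entries and scales are independent. In both cases $\widehat q$ denotes any element of the family whose divergence is within $1$ of the infimum.

\begin{thm}\label{thm_vb}
Under the assumptions of Theorem~\ref{thm_threshold}, the following holds.
\begin{enumerate}
\item If $\kappa>\kappa_+$, then row-wise VB recovers the parts.
\item Let $K=r$, and assume that for some $j\ne k$,
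\begin{equation}\label{eq_vb}
\kappa\left(1-\frac{\E(v_jv_k)}{\E(v_j^2)}\right)+\frac{\E(u_ju_k)}{\E(u_k^2)}-\frac{p_k}{p_j}<0 .
\end{equation}
Then the means $(\widehat U,\widehat V)$ of entrywise VB satisfy $d(\widehat U,\widehat V)\ge cn$ with probability tending to one.
\end{enumerate}
\end{thm}

The reason is that entrywise VB minimizes another criterion, denoted by $\Psi^{\rm diag}$. It is obtained from \eqref{eq_psi} by replacing $U^\top U$ and $V^\top V$ by their diagonals, so it does not see the volume. Keep $u$ as in the example above, and let $v$ be uniform on $[1,2]\times[2,4]$. The quasi-posterior and row-wise VB recover the parts when $\kappa>\log2/\log(5/4)\simeq3.11$. On the other hand, \eqref{eq_vb} holds with $(j,k)=(1,2)$ for every $\kappa$.

Theorem~\ref{thm_vb} is about global optima, so better optimization cannot repair this failure. We do not study the running time of VB or of the Gibbs sampler. Heavy-tailed priors and a growing number of parts are also left open.

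\section{Proofs}
\label{sec_proofs}

Sections~\ref{sec_small} and~\ref{sec_prune} evaluate the quasi-posterior up to factors $e^{Cn}$, which is enough for \eqref{eq_prune} and for Theorem~\ref{thm_gamma}. Sections~\ref{sec_upper} and~\ref{sec_family} improve the precision to $e^{C\sqrt n}$ when $a=1$. We always take $n$ large enough. For matrices, $O(\cdot)$ refers to the Frobenius norm.

\subsection{Preliminaries}

Let $U^+=(U^{\star\top}U^\star)^{-1}U^{\star\top}$, and define $V^+$ in the same way. By C\ref{c_signal}, these matrices have entries $O(1/n)$ and norm $O(n^{-1/2})$. Put $P_1=U^\star U^+$ and $P_2=V^\star V^+$, and define two orthogonal projections on matrices by
$$ P^\perp D=(I-P_1)D(I-P_2),\qquad PD=D-P^\perp D . $$
With $\Delta_1=\cE V^{+\top}$ and $\Delta_2=(I-P_2)\cE^\top U^{+\top}$, we have $P\cE=\Delta_1V^{\star\top}+U^\star\Delta_2^\top$.

Set $\cL(D)=\exp(2\lambda\langle\cE,D\rangle_F-\lambda\|D\|_F^2)$. Let $\mu$ be the measure with density $\cL(UV^\top-M)$ with respect to $\pi$, and let $Z$ be its total mass, so that $\post=\mu/Z$. For a set $S$ of $r$ columns we write $N=U_{S^c}V_{S^c}^\top$. Its law under $\pi$ does not depend on $S$. We work on the event
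\begin{equation}\label{eq_event}
s_1(\cE)\le C\sqrt n,\qquad\max_{k,i,\ell}|(\Delta_k)_{i,\ell}|\le C\varepsilon_n,\qquad\int\cL(P^\perp N)\,{\rm d}\pi\le n .
\end{equation}
Each inequality fails with probability at most $1/n$. The first follows from C\ref{c_noise} and the usual net argument. The second is a union bound over linear forms in $\cE$ of norm $O(n^{-1/2})$. The third is Markov's inequality, since $\E\cL(D)\le1$ for every $D$ when $\lambda\le1/(2\sigma^2)$.

On this event, $\Delta_1$ and $\Delta_2$ are $O(1)$. Moreover, for $D$ and $D'$ of bounded rank,
\begin{align}
\cL(D)&\le\exp\left(Cn-\lambda\|D\|_F^2/2\right),\label{eq_L1}\\
|\log\cL(D)-\log\cL(D')|&\le C\left(\sqrt n+\|D\|_F+\|D'\|_F\right)\|D-D'\|_F.\label{eq_L2}
\end{align}
By orthogonality we also have
\begin{equation}\label{eq_L3}
\log\cL(D)=\lambda\|P\cE\|_F^2-\lambda\|PD-P\cE\|_F^2+\log\cL(P^\perp D).
\end{equation}

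\begin{lemma}\label{lem_gauge}
Let $A$ and $B$ be non-negative with $r$ columns, with all $\bar A_\ell\in[a/2,2]$ and $\delta:=\|AB^\top-M\|_F\le n^{2/3}$. Then $G=U^+A$ and $G^{-1}$ are bounded, $c\le\bar B_\ell\le C$, and
$$ \|A-U^\star G\|_F+\|B-V^\star G^{-\top}\|_F\le C\delta/\sqrt n,\qquad\|P^\perp(AB^\top-M)\|_F\le C\delta^2/n . $$
\end{lemma}

\begin{proof}
The entries of $AB^\top$ sum to $O(n^2)$, so $\bar B_\ell\le C$. Hence $G$ and $G'=V^+B$ are bounded. With $D=AB^\top-M$,
$$ GG'^\top=I+U^+DV^{+\top},\qquad AG'^\top=U^\star+DV^{+\top},\qquad BG^\top=V^\star+D^\top U^{+\top}. $$
The first identity shows that both inverses are bounded and that $G'^{-\top}=G+O(\delta/n)$. The other two then give the bound on $A$ and $B$. Next, $c\le|G'_\ell|\le C\bar B_\ell$. Finally, $P^\perp D=(I-P_1)A\,[(I-P_2)B]^\top$.
\end{proof}

The following device fixes the scale of the columns. Enlarge the prior with independent gamma variables $\varsigma_\ell$ and $\varsigma'_\ell$, of shapes $am_1$ and $am_2$ and of unit scale. Put
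$$ W_\ell=\varsigma_\ell U_\ell/\|U_\ell\|_1,\qquad W'_\ell=\varsigma'_\ell V_\ell/\|V_\ell\|_1 . $$
Under $\pi$, the normalized columns are independent Dirichlet vectors. So all the entries of $W$ and $W'$ are i.i.d.\ with density $f$. We have $U_\ell V_\ell^\top=\Theta_{\ell,\ell}W_\ell W_\ell'^\top$ for a positive diagonal matrix $\Theta$.

The event that all $\bar W_\ell$ and $\bar W'_\ell$ lie in $[a/2,2]$ is independent of $(U,V,\gamma)$ and has probability at least $1/2$. Let $\mu'$ be the enlarged measure $\mu$ restricted to this event. Then
\begin{equation}\label{eq_enlarge}
\mu(E)\le2\mu'(E)\quad\text{for every event $E$ on $(U,V)$.}
\end{equation}

\subsection{Small balls under the gamma prior}
\label{sec_small}

\begin{lemma}\label{lem_small}
Let $\xi\in\R^K$ have i.i.d.\ coordinates with density $f$, and let $B$ be a $K\times k$ matrix of rank $k$.
\begin{enumerate}
\item For every $z$, $\E\exp(-|B^\top\xi-z|^2)\le C\det(B^\top B)^{-a/2}$.
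\item Let $a<1$, $w>0$ and $t\ge1$. Suppose that the singular values of $B$ lie in $[c,C]$, and that more than $k$ rows of $B$ have norm at least $tw$. Then
$$ \E\exp\left(-|B^\top\xi|^2/w^2\right)\le Cw^{ak}\left(t^{-a/2}+t^{-(1-a)/2}\right). $$
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f(x)\le Cx^{a-1}$, the change of variable $x=wy$ gives
\begin{equation}\label{eq_1d}
\E\exp\left(-(\xi_1-z)^2/w^2\right)\le Cw^a(1+|z|/w)^{a-1}\le Cw^a .
\end{equation}
By the Cauchy-Binet formula, some $k$ rows of $B$, say the first ones, form a matrix $B_0$ with $|\det B_0|\ge c\det(B^\top B)^{1/2}$.

For the first claim, condition on $\xi_{k+1},\dots,\xi_K$, and write $B_0^\top$ as an orthogonal matrix times an upper triangular one. Integrating $\xi_1,\dots,\xi_k$ in this order with \eqref{eq_1d} gives the bound $C|\det B_0|^{-a}$.

In the second claim, $B_0$ and $B_0^{-1}$ are bounded, and some row $\ell>k$ of $B$ has norm at least $tw$. We have $|B^\top\xi|\ge c|B_0^{-\top}B^\top\xi|$. The coordinates of the last vector are $\xi_j+y_j\xi_\ell-z_j$ for $j\le k$, where the $z_j$ do not depend on $\xi_1,\dots,\xi_k,\xi_\ell$. For some $j$ we have $|y_j|\ge ctw$. By \eqref{eq_1d}, integrating $\xi_1,\dots,\xi_k$ leaves at most
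$$ Cw^{ak}\left(1+|y_j\xi_\ell-z_j|/w\right)^{a-1}. $$
It remains to note that $\Pb(|y_j\xi_\ell-z_j|\le w\sqrt t)\le Ct^{-a/2}$.
\end{proof}

\subsection{The superfluous columns}
\label{sec_prune}

Put $D=UV^\top-M$, $X=U^+W$ and $X'=V^+W'$. The $K\times r$ matrices $T=\Theta X'^\top$ and $T'=\Theta X^\top$ satisfy
\begin{equation}\label{eq_T}
WT=U^\star+DV^{+\top},\qquad W'T'=V^\star+D^\top U^{+\top},\qquad XT=I+U^+DV^{+\top}.
\end{equation}
A \emph{pattern} of $u$ is a set $I$ which equals $\{k:u_k=0\}$ with positive probability. Patterns of $v$ are defined in the same way.

\begin{lemma}\label{lem_prune}
Under the assumptions of Theorem~\ref{thm_oracle}, \eqref{eq_prune} holds for some $S$ outside a set of $\mu'$-measure at most $Ze^{-n}/2$.

When $a<1$ and the factors are random and satisfy C\ref{c_generic}, the same is true with probability tending to one. In this case, outside the same set:
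\begin{itemize}
\item[$(*)$] for every pattern $I$ of $u$, at most $|I|$ rows of $T_I$ have norm larger than $C/\sqrt n$, and the same holds for $T'$ and the patterns of $v$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: lower bound on $Z$.} Let $n_0$ be the total number of zero entries of $U^\star$ and $V^\star$, and put
$$ \omega=n^{-(rn-n_0+an_0)/2}. $$
For $\ell\le r$, require that $\gamma_\ell\in[1,2]$ and that each entry of column $\ell$ lies between its true value and that value plus $n^{-1/2}$. Given $\gamma_\ell$, this has probability at least $cn^{-1/2}$ for a non-zero entry, and $cn^{-a/2}$ for a zero one. For the other columns, require $\gamma_\ell\le1/n$ and $\|N\|_F\le1$, which has probability at least $n^{-C}$. Then $D=O(\sqrt n)$, and \eqref{eq_L2} with $D'=0$ gives $Z\ge\omega e^{-Cn}$.
\medskip

\emph{Step 2: discretization.} By \eqref{eq_L1} and Step 1, we may discard the event $\|D\|_F>n^{2/3}$. The entries of $UV^\top$ then sum to $O(n^2)$. So $\Theta$ is bounded, as are $X$ and $X'$. Since $X\Theta X'^\top=I+o(1)$, the Cauchy-Binet formula gives a set $S$ of size $r$ with
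$$ |\det X_S\,\det\Theta_{S,S}\,\det X'_S|\ge c. $$
Thus $T_{S,\cdot}$ and $T'_{S,\cdot}$ have bounded inverses, and the singular values of $T$ and $T'$ lie in $[c,C]$.

Round the entries of $T$ and $T'$ to multiples of $1/n$. The results $\widetilde T$ and $\widetilde T'$ belong to a deterministic set of at most $n^C$ matrices, with singular values in $[c,C]$. As $\|W\|_F\le Cn$, rounding changes $WT$ by $O(1)$, and similarly for $W'T'$. By \eqref{eq_L1} and \eqref{eq_T},
\begin{equation}\label{eq_net}
\cL(D)\le e^{Cn-\lambda\|D\|_F^2/4}\exp\left(-cn\|W\widetilde T-U^\star\|_F^2-cn\|W'\widetilde T'-V^\star\|_F^2\right).
\end{equation}

\emph{Step 3: one row.} Fix $\widetilde T$ and $\widetilde T'$. The last exponential in \eqref{eq_net} is a product over the rows of $W$ and $W'$. We integrate it over $W$ and $W'$, now without restriction on their column means. When $a<1$, we also average it over the non-zero entries of $U^\star$ and $V^\star$, given the positions of the zeros.

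Consider row $i$ of $W$, and call it $\xi$. If $a=1$, put $I=\{1,\dots,r\}$ and let $z$ be row $i$ of $U^\star$. If $a<1$, let $I$ be the set of zeros of row $i$ of $U^\star$, and put $z=0$. Using C\ref{c_generic} in the second case, the contribution of this row is at most
\begin{equation}\label{eq_row}
Cn^{-(r-|I|)/2}\,\E\exp\left(-cn|\widetilde T_I^\top\xi-z|^2\right)\le Cn^{-(r-|I|+a|I|)/2},
\end{equation}
where the inequality comes from Lemma~\ref{lem_small}. The product of these bounds over the rows of $W$ and $W'$ is at most $\omega e^{Cn}$.
\medskip

\emph{Step 4: three negligible events.} Let $t$ be a large constant. The constants $c$ and $C$ in this step do not depend on $t$. For each event below, we sum the bound of Step 3 over the rounded matrices, and show that it improves by a factor at most $e^{Cn}t^{-cn}$.

(a) \emph{The event $\|D\|_F^2>tn$.} The first factor in \eqref{eq_net} gives the improvement.

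(b) \emph{The event that $|Wx|<\sqrt n/t$ for some unit vector $x$.} Then $|Xx|\le C/t$. Write $x=Ty+x'$, with $x'$ orthogonal to the range of $T$. Since $XT=I+o(1)$, we get $|y|\le C(1/t+|x'|)$. As $1\le C|y|+|x'|$, this forces $|x'|\ge c$.

Round $x$ to $\widetilde x$ as above, which leaves at most $n^C$ possibilities. Then $\widetilde x$ is at distance at least $c$ from the range of $\widetilde T$, and $\exp(4n-t^2|W\widetilde x|^2)\ge1$. Multiply \eqref{eq_net} by this quantity, and apply Lemma~\ref{lem_small} to the matrix $(\sqrt{cn}\,\widetilde T_I,\ t\widetilde x)$. The bound \eqref{eq_row} improves by a factor $Ct^{-a}$ for every row of $W$. The same event for $W'$ is treated in the same way.

(c) \emph{When $a<1$, the event that $(*)$ fails with the threshold $t/\sqrt n$.} With probability tending to one, every pattern occurs in at least $cn$ rows. For the rows having the offending pattern, the second part of Lemma~\ref{lem_small} improves \eqref{eq_row} by a factor $Ct^{-c}$.

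The total bound for (a), (b) and (c) is therefore $\omega e^{Cn}t^{-cn}$. When $a<1$ this is a bound in conditional expectation. By Markov's inequality, it then holds up to a factor $e^n$ with probability at least $1-e^{-n}$. By Step 1, it is smaller than $Ze^{-n}/4$ for a large enough $t$, which we now fix.
\medskip

\emph{Step 5: the columns outside $S$.} Suppose that none of these events occurs. Let $z=U^\star y$, and let $w=Wx$ with $x$ supported on $S^c$. By \eqref{eq_T}, $z+w=W(Ty+x)+O(|y|)$. Since (b) does not occur,
$$ |z+w|\ge c\sqrt n\,|T_{S,\cdot}\,y|-C|y|\ge c|z| . $$
So the map $z+w\mapsto(z,w)$ is well defined and has bounded operator norm. Extend it by zero on the orthogonal complement of its domain, and call it $R_1$. Define $R_2$ in the same way from $V^\star$ and $W'_{S^c}$. Then
$$ R_1(M-N)R_2^\top=\begin{pmatrix}M&0\\0&-N\end{pmatrix}. $$
Now $M-N=U_SV_S^\top-D$, and $U_SV_S^\top$ has rank at most $r$. So the $(r+1)$-th singular value of the block matrix is at most $C\|D\|_F\le C\sqrt n$. It is also at least $s_r(M)\wedge s_1(N)$. As $s_r(M)\ge cn$, we obtain $N=O(\sqrt n)$, and \eqref{eq_prune} follows.
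\end{proof}

\subsection{Proof of Theorem~\ref{thm_gamma}}

By \eqref{eq_enlarge}, it is enough to show that \eqref{eq_prune} and $(*)$ imply $d^2\le Cn$. Apply Lemma~\ref{lem_gauge} to $A=W_S$ and $B=W'_S\Theta_{S,S}$. We get $\Theta_{\ell,\ell}\ge c$ on $S$, and
$$ T'_{S,\cdot}=\Theta_{S,S}G^\top,\qquad T_{S,\cdot}=(V^+B)^\top=G^{-1}+O(n^{-1/2}). $$
Some term in the expansion of $\det G$ is bounded away from zero. So we can label the columns in such a way that $S=\{1,\dots,r\}$ and $|G_{\ell,\ell}|\ge c$ for all $\ell$. Let $j\ne k$. We claim that $G_{j,k}=O(n^{-1/2})$. By \eqref{eq_ident}, one of two cases occurs.

In the first case, $v$ has a pattern $I$ with $j\in I$ and $k\notin I$. The $|I|$ rows of $T'_I$ indexed by $I$ have norm at least $c$. By $(*)$, row $k$ is $O(n^{-1/2})$. This row contains $\Theta_{k,k}G_{j,k}$, which proves the claim.

In the second case, $u$ has a pattern $I$ with $k\in I$ and $j\notin I$. Take complements within $S$. By $(*)$, there is $J\subset S$ with $|J|=|I|$ and $(G^{-1})_{J^c,I}=O(n^{-1/2})$. Then $(G^{-1})_{J,I}$ has a bounded inverse. From
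$$ G_{I^c,J}(G^{-1})_{J,I}+G_{I^c,J^c}(G^{-1})_{J^c,I}=0 $$
we deduce that $G_{I^c,J}=O(n^{-1/2})$. This block cannot contain a diagonal entry of $G$. Hence $J=I$, and the claim follows.

So $G$ is diagonal up to $O(n^{-1/2})$, and Lemma~\ref{lem_gauge} gives $A_\ell B_\ell^\top=U^\star_\ell V_\ell^{\star\top}+O(\sqrt n)$. By non-negativity, $\sum_{\ell\notin S}\|U_\ell V_\ell^\top\|_F^2\le\|N\|_F^2$. Therefore $d^2\le Cn$.

For the converse, suppose that \eqref{eq_ident} fails for $(j,k)$, and consider the transformation
\begin{equation}\label{eq_shear}
u_k\mapsto u_k+tu_j,\qquad v_j\mapsto v_j-tv_k .
\end{equation}
It leaves $u^\top v$, and so $M$, unchanged. For a small $t>0$, it preserves non-negativity and the sets of zeros. It acts on the non-zero coordinates with determinant one, so it preserves C\ref{c_generic}. It moves parts $k$ and $j$ by $\pm tU^\star_jV_k^{\star\top}$, whose norm is of order $tn$. For small $t$, the best matching of the parts is still the identity. \qed

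\subsection{Upper bound for the quasi-posterior}
\label{sec_upper}

From now on $a=1$. Put $c_\lambda=\int_\R e^{-\lambda x^2}{\rm d}x$ and
$$ \Lambda=\lambda\|P\cE\|_F^2+rn\log\frac{c_\lambda}{e\sqrt n}. $$
We will use the elementary inequality
\begin{equation}\label{eq_exp}
\gamma^{-m}e^{-mx/\gamma}\le(ex)^{-m}\qquad(\gamma,x>0).
\end{equation}

\begin{lemma}\label{lem_upper}
For every $t\in\R$, the set where some $S$ satisfies both \eqref{eq_prune} and $\Psi(U_S,V_S)\ge t$ has $\mu$-measure at most $\exp(\Lambda-t+C\sqrt n)$.
\end{lemma}

\begin{proof}
We may fix $S$ and, by \eqref{eq_enlarge}, work with $\mu'$. Put $A=W_S$ and $B=W'_S\Theta_{S,S}$. Under the enlarged prior, $(A,B)$ is independent of $N$, and $A$ has i.i.d.\ exponential entries. Given $U$, $\gamma$ and $\varsigma$, the columns $B_\ell=V_\ell\|U_\ell\|_1/\varsigma_\ell$ are independent, and each has i.i.d.\ exponential entries. By \eqref{eq_exp}, the density of $(A,B)$ is at most
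$$ \prod_{\ell}(e\bar A_\ell)^{-m_1}(e\bar B_\ell)^{-m_2}=(e\sqrt n)^{-rn}e^{-\Psi(A,B)}\det(A^\top A)^{m_2/2}\det(B^\top B)^{m_1/2}. $$

Choose orthonormal bases of $\R^{m_1}$ and $\R^{m_2}$ whose first $r$ vectors span the ranges of $U^\star$ and $V^\star$. In these bases, let $A'$ be the top $r\times r$ block of $A$ and let $A''$ be the remaining block. Define $B'$ and $B''$ in the same way. By Lemma~\ref{lem_gauge}, $A''$ and $B''$ are $O(1)$, while the singular values of $A'$ and $B'$ are of order $\sqrt n$. Hence
$$ \det(A^\top A)\le e^{C/n}(\det A')^2,\qquad\det(B^\top B)\le e^{C/n}(\det B')^2 . $$

We also have $P^\perp D=P^\perp N+O(1)$. Apply \eqref{eq_L3} and \eqref{eq_L2}, and keep only the two off-diagonal blocks of $PD-P\cE$. This gives
$$ \cL(D)\le e^{\lambda\|P\cE\|_F^2+C\sqrt n}\,\cL(P^\perp N)\exp\left(-\lambda\|A''B'^\top-E_1\|_F^2-\lambda\|A'B''^\top-E_2\|_F^2\right), $$
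where $E_1$ and $E_2$ depend only on $\cE$ and $N$. The integral of the last exponential over all $(A'',B'')$ is
$$ c_\lambda^{r(n-2r)}|\det B'|^{-(m_1-r)}|\det A'|^{-(m_2-r)}. $$
The determinants cancel against those in the density, except for $|\det A'\det B'|^r$. The integral of this factor over $A',B'=O(\sqrt n)$ is at most $n^C$. Integrating over $N$ with \eqref{eq_event} ends the proof.
\end{proof}

\subsection{A parametric family of distributions}
\label{sec_family}

For a distribution $q$ on $(U,V,\gamma)$, define
\begin{equation}\label{eq_F}
\cF(q)=-\E_q\log\cL(UV^\top-M)+\cK(q,\pi)=\cK(q,\post)-\log Z .
\end{equation}

\begin{lemma}\label{lem_family}
Let $C_0$ be large enough, and let $(U^0,V^0)\in\mathcal M_r^+$. There is a distribution $q$ in the row-wise family such that
$$ \cF(q)\le-\Lambda+\Psi(U^0,V^0)+\lambda\|U^0V^{0\top}-M\|_F^2+C\sqrt n . $$
The same holds in the entrywise family, with $\Psi^{\rm diag}$ in place of $\Psi$.
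\end{lemma}

\begin{proof}
By Lemma~\ref{lem_gauge}, we can rescale the columns by bounded factors so that $\bar U^0_\ell=\bar V^0_\ell=:\gamma^0_\ell\in[c,C]$. After this, $U^0=U^\star G+O(1)$ and $V^0=V^\star G^{-\top}+O(1)$, with $G$ and $G^{-1}$ bounded. Put
$$ \widetilde U=U^0+\Delta_1G,\qquad\widetilde V=V^0+\Delta_2G^{-\top},\qquad D^0=U^0V^{0\top}-M. $$
Since $P^\perp D^0=O(1)$, we have $\widetilde U\widetilde V^\top-M=PD^0+P\cE+O(1)$. By \eqref{eq_L2} and \eqref{eq_L3},
\begin{equation}\label{eq_center}
\log\cL(\widetilde U\widetilde V^\top-M)\ge\lambda\|P\cE\|_F^2-\lambda\|D^0\|_F^2-C\sqrt n .
\end{equation}

\emph{Definition of $q$.} Let $H_1=V^{0\top}V^0$ and $H_2=U^{0\top}U^0$. In the entrywise case, replace these matrices by their diagonals. Their eigenvalues are of order $n$. For $k=1,2$, let $\Xi_k$ have $m_k$ independent rows with density
$$ z\mapsto c_\lambda^{-r}\sqrt{\det H_k}\,e^{-\lambda z^\top H_kz}, $$
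and condition on all its entries being at most $C\varepsilon_n$ in absolute value. For a suitable $C$ this event has probability at least $1/2$. The conditioning preserves the product structure and the zero mean, and $\E\|\Xi_k\|_F^2\le C$.

Let $S=\{1,\dots,r\}$, and put $\gamma^0_\ell=1/n$ for $\ell>r$. Under $q$, the following are independent:
\begin{itemize}
\item $U_S=\widetilde U+\Xi_1$ and $V_S=\widetilde V+\Xi_2$, which are positive by \eqref{eq_event} if $C_0$ is large enough;
\item the entries of the other columns, which are exponential with mean $1/n$;
\item the scales $\gamma_\ell$, which are uniform on $[\gamma_\ell^0,(1+1/n)\gamma_\ell^0]$.
\end{itemize}

\emph{The integral part.} Since $\E_q\|N\|_F^2\le C$, \eqref{eq_L2} shows that $N$ changes $\E_q\log\cL$ by $O(\sqrt n)$. The centered perturbations lower $\E_q\log\cL$ by
$$ \lambda\E\left(\|\Xi_1\widetilde V^\top\|_F^2+\|\widetilde U\Xi_2^\top\|_F^2+\|\Xi_1\Xi_2^\top\|_F^2\right)=Q_1+Q_2+O(\sqrt n), $$
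where $Q_k=\lambda\E\,{\rm Tr}(\Xi_kH_k\Xi_k^\top)$. Here we used $\widetilde V^\top\widetilde V=V^{0\top}V^0+O(\sqrt n)$ and the same estimate for $\widetilde U$. In the entrywise case, we also used that the entries of $\Xi_k$ are uncorrelated.

\emph{The Kullback-Leibler divergence.} By C\ref{c_prior}, the scales and the columns outside $S$ contribute $O(\log n)$. The expected log-density of $\Xi_k$ is at most
$$ \log2-rm_k\log c_\lambda+\frac{m_k}2\log\det H_k-Q_k . $$
Finally, $\E_q(\|U_\ell\|_1+\|V_\ell\|_1)=n\gamma_\ell^0+O(\sqrt n)$ for $\ell\le r$. Hence
$$ -\E_q\log\pi(U_S,V_S\mid\gamma)=n\sum_{\ell\le r}\log(e\gamma_\ell^0)+O(\sqrt n). $$
We add these terms and use \eqref{eq_center}. The quantities $Q_1$ and $Q_2$ cancel, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_oracle}]
By Lemma~\ref{lem_prune} and \eqref{eq_enlarge}, \eqref{eq_prune} holds with $\post$-probability at least $1-e^{-n}$. Let $t_0$ be the infimum in \eqref{eq_oracle}, which we may assume to be finite. By \eqref{eq_F} and Lemma~\ref{lem_family}, $\log Z\ge\Lambda-t_0-C\sqrt n$. Apply Lemma~\ref{lem_upper} with $t=t_0+C'\sqrt n$, for a large enough constant $C'$.
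\end{proof}

\subsection{Proof of Theorem~\ref{thm_threshold} and its consequences}

Define
$$ J_\kappa(G)=(\kappa-1)\log\frac1{|\det G|}-\sum_\ell\log\frac{p_\ell}{(G^{-1}p)_\ell}. $$
This function vanishes on $\cP$, and equals $(\kappa-R(G))\log(1/|\det G|)$ on $\cG\setminus\cP$.
\medskip

\emph{Step 1: the upper bound on the thresholds.} We first show that
\begin{equation}\label{eq_det}
\log(1/|\det G|)\ge c\,\dist(G,\cP)\quad\text{on }\cG .
\end{equation}
This is a quantitative form of the argument of \cite{FHS}. Put $t_\ell=\|G_\ell\|_1-\|G_\ell\|_\infty$ and $t=\sum_\ell t_\ell$. By C\ref{c_scatter}, $|G_\ell|\le1-\eta t_\ell$, so Hadamard's inequality gives $|\det G|\le e^{-\eta t}$.

Each $G_\ell$ is within $2t_\ell$ of a vector of the canonical basis. If these basis vectors are distinct, then $\dist(G,\cP)\le2t$ and \eqref{eq_det} holds. If two of them coincide, subtracting the two columns gives $|\det G|\le2t$. Then $|\det G|\le\max(1/2,e^{-\eta/4})$, and \eqref{eq_det} holds because $G$ is bounded.

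Next, a row $y^\top$ of $G^{-1}$ satisfies $|y|\ge1$ and $y^\top p=\E|y^\top v|\ge c|y|$. Since $\mathbf 1^\top G^{-1}p=\mathbf 1^\top p$, the matrix $G^{-1}$ is bounded, and the coordinates of $G^{-1}p$ are bounded below. The sum in the definition of $R$ is thus $O(\dist(G,\cP))$. With \eqref{eq_det}, this gives $\kappa_+<\infty$.
\medskip

\emph{Step 2: the lower bound on the thresholds.} Let $G^{(s)}=(1-s)I_r+s\mathbf 1\mathbf 1^\top/r$. Suppose that $G\in\cG$ and that $G^{-1}v$ is bounded away from $0$ in every coordinate. Since $|G^\top u|\ge c$, we have $GG^{(s)}\in\cG_+$ for small $s>0$. So such a $G$ lies in the closure of $\cG_+$.

This applies, for small $t>0$, to the identity matrix with column $k$ replaced by $(1-t)e_k+te_j$, where $(e_\ell)$ is the canonical basis. Choose $j\ne k$ such that $b=p_k/p_j\ge1$ is maximal. For this matrix,
$$ R(G)=\frac{\log\left(1-bt/(1-t)\right)}{\log(1-t)}>b, $$
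because $1-bt/(1-t)<1-bt\le(1-t)^b$. Hence $\kappa_->b$.

The same observation proves Remark~\ref{rmk_generic}. If $G$ belongs to $\cG$ for some $\theta$, it lies in the closure of $\cG_+$ for every $\theta'>\theta$. Since $R$ does not depend on $\theta$, we get $\kappa_-(\theta)\le\kappa_+(\theta)\le\kappa_-(\theta')$. The thresholds therefore agree wherever the monotone function $\kappa_-$ is continuous.
\medskip

\emph{Step 3: from $\Psi$ to $J$.} By Hoeffding's inequality on a $1/n$-net, the following holds with probability tending to one. Uniformly in $|x|\le1$, the empirical means of $(u^\top x)_-$ and $(v^\top x)_-$ over the rows are within $C\varepsilon_n$ of their expectations. The same is then true of the empirical means of $u$ and $v$.

Let $A$ and $B$ be non-negative with $r$ columns and $\|AB^\top-M\|_F^2\le Cn\log n$. Rescale them so that $\bar A_\ell=1$. The matrix given by Lemma~\ref{lem_gauge} has column sums $1+O(\varepsilon_n)$. Normalize these sums to $1$, and call the result $G$. Then $G$ and $G^{-1}$ are bounded, the coordinates of $G^{-1}p$ are at least $c$, and
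$$ A=U^\star G+O(\varepsilon_n\sqrt n),\qquad B=V^\star G^{-\top}+O(\varepsilon_n\sqrt n). $$
Put $\Psi^\star=\Psi(U^\star,V^\star)$. From \eqref{eq_psi} and the non-negativity of $A$ and $B$, we get
\begin{align}
\Psi(A,B)&=\Psi^\star+m_2J_{m_1/m_2}(G)+O(n\varepsilon_n),\label{eq_J}\\
\E|(G^\top u)_-|+\E|(G^{-1}v)_-|&\le C\varepsilon_n.\label{eq_feas}
\end{align}
Suppose that $(A,B)=(U_S,V_S)$ and $N=O(\sqrt n)$. Then
\begin{equation}\label{eq_d}
c\,\dist(G,\cP)-C\varepsilon_n\le d(U,V)/n\le C\dist(G,\cP)+C\varepsilon_n .
\end{equation}
The upper bound is immediate. For the lower bound we may assume that $d/n$ is small, so that the true parts are matched with the columns in $S$. If $\ell$ is matched with $k$, averaging the rows of $A_\ell B_\ell^\top-U_k^\star V_k^{\star\top}$ gives $|B_\ell-V_k^\star|\le C\sqrt n\,(d/n+\varepsilon_n)$. So $G^{-\top}$ is within $C(d/n+\varepsilon_n)$ of $\cP$.
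\medskip

\emph{Step 4: the case $\kappa>\kappa_+$.} The factorization defined by $G^{(s)}$ belongs to $\mathcal M_r^+$ when $s$ is a large enough multiple of $\varepsilon_n$. By \eqref{eq_J}, its criterion is $\Psi^\star+O(n\varepsilon_n)$. Theorem~\ref{thm_oracle} then shows that $J_{m_1/m_2}(G)\le C\varepsilon_n$ with $\post$-probability tending to one.

By \eqref{eq_feas}, as $n\to\infty$, every limit point of the matrices $G$ of Step 3 lies in $\cG$. On $\cG$ we have $J_\kappa\ge c\,\dist(\cdot,\cP)$ by \eqref{eq_det}. By compactness, uniformly over these matrices,
\begin{equation}\label{eq_growth}
J_{m_1/m_2}(G)\ge c\,\dist(G,\cP)-o(1).
\end{equation}
With \eqref{eq_d}, this proves that $\post$ recovers the parts.

If there are pure rows, \eqref{eq_feas} shows that the negative entries of $G$ are $O(\varepsilon_n)$. Set them to zero and normalize the columns, to obtain $G'=G+O(\varepsilon_n)$. As $G'$ is close to $\cP$ and $\min_\ell v_\ell\ge\eta$, we have $G'\in\cG$. Therefore $c\,\dist(G',\cP)\le J_{m_1/m_2}(G')\le C\varepsilon_n$, and $d^2\le Cn\log n$.
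\medskip

\emph{Step 5: the case $\kappa<\kappa_-$.} There is $G^1\in\cG_+$ with $J_\kappa(G^1)<0$. The factorization defined by $G^1$ belongs to $\mathcal M_r^+$. By Theorem~\ref{thm_oracle} and \eqref{eq_J}, $J_\kappa(G)\le J_\kappa(G^1)/2$ with $\post$-probability tending to one. Since $J_\kappa$ is continuous and vanishes on $\cP$, this implies $\dist(G,\cP)\ge c$. We conclude with \eqref{eq_d}.
\medskip

\emph{Step 6: the case $r=2$.} Here C\ref{c_scatter} forces the matrices in $\cG$ to be non-negative. Up to their order, their columns are $(1,t)^\top/(1+t)$ and $(s,1)^\top/(1+s)$, with $0\le s\le\bar s$ and $0\le t\le\bar t$. By Step 2, they all lie in the closure of $\cG_+$, so $\kappa_-=\kappa_+$. A direct computation gives
\begin{multline*}
J_\kappa=\left[\kappa\log(1+s)+\log(1-sp_2/p_1)\right]+\left[\kappa\log(1+t)+\log(1-tp_1/p_2)\right]\\
-(\kappa+1)\log(1-st).
\end{multline*}
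Both brackets are concave and vanish at $0$, and the last term is non-negative. So $J_\kappa\ge0$ on $\cG$ if and only if this holds at $(\bar s,0)$ and at $(0,\bar t)$. This gives the formula. \qed

\begin{proof}[Proof of Corollary~\ref{coro}]
In the first statement, any factorization with $r$ parts is of the form $(U^\star G,V^\star G^{-\top})$, with $G$ and $G^{-1}$ non-negative. So $G$ is a scaled permutation matrix, which proves uniqueness. Changing $r$ rows does not affect Step 3. In Step 5, take the factorization defined by $G^1$, and set all the entries in the first $r$ rows of both factors equal to $\theta$. This changes $\Psi$ by $O(1)$ and gives $\|U^0V^{0\top}-M\|_F^2\le C\theta^2n$. For small $\theta$, \eqref{eq_oracle} still yields $J_\kappa(G)\le J_\kappa(G^1)/2$.

In the second statement, the stacked noise satisfies C\ref{c_noise} with $k\sigma^2$ in place of $\sigma^2$. The empirical distribution of the rows is unchanged, and the aspect ratio tends to $k\kappa$. So Steps 3 and 4 apply.
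\end{proof}

\subsection{Proof of Theorem~\ref{thm_vb}}

\emph{Row-wise VB.} Apply Lemma~\ref{lem_family} to the factorization used in Step 4 above. This gives
$$ -\log Z\le\cF(\widehat q)\le-\Lambda+\Psi^\star+o(n). $$
By \eqref{eq_J}, \eqref{eq_d} and \eqref{eq_growth}, whenever \eqref{eq_prune} holds we have $\Psi(U_S,V_S)\ge\Psi^\star+c\,d(U,V)-o(n)$. Lemmas~\ref{lem_prune} and~\ref{lem_upper} then give $\log Z\le\Lambda-\Psi^\star+o(n)$. They also give $\post(d>\delta n)\le e^{-c_\delta n}$ for every $\delta>0$, with $c_\delta>0$. By \eqref{eq_F}, $\cK(\widehat q,\post)=o(n)$. We conclude with the standard inequality
$$ \widehat q(E)\le\frac{\cK(\widehat q,\post)+\log2}{\log(1/\post(E))}. $$

\emph{Entrywise VB.} For $u'=G^\top u$ and $v'=G^{-1}v$, put
$$ J^{\rm diag}(G)=\sum_\ell\left[\kappa\log\left(\E(u'_\ell)\sqrt{\E(v_\ell'^2)}\right)+\log\left(\E(v'_\ell)\sqrt{\E(u_\ell'^2)}\right)\right]. $$
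This function is invariant under scaling and permutation of the columns of $G$. As in \eqref{eq_J}, the law of large numbers gives
\begin{equation}\label{eq_Jd}
\Psi^{\rm diag}(A,B)=\Psi^{\rm diag}(U^\star,V^\star)+m_2\left[J^{\rm diag}(G)-J^{\rm diag}(I_r)\right]+o(n).
\end{equation}
The derivative of $J^{\rm diag}$ at $t=0$ along \eqref{eq_shear} is the left-hand side of \eqref{eq_vb}. By Step 2 above, there is thus $G^1\in\cG_+$ with $J^{\rm diag}(G^1)<J^{\rm diag}(I_r)$. Let $(U^0,V^0)$ be the factorization defined by $G^1$. By Lemma~\ref{lem_family},
\begin{equation}\label{eq_vbup}
\cF(\widehat q)\le-\Lambda+\Psi^{\rm diag}(U^0,V^0)+o(n)\le Cn\log n .
\end{equation}

We now bound $\cF(\widehat q)$ from below. Let $\widehat D=\widehat U\widehat V^\top-M$. By independence of the entries,
$$ -\E_{\widehat q}\log\cL\ge-\log\cL(\widehat D)+\lambda\sum_{i,\ell}|\widehat V_\ell|^2{\rm Var}(U_{i,\ell})+\lambda\sum_{j,\ell}|\widehat U_\ell|^2{\rm Var}(V_{j,\ell}). $$
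With \eqref{eq_L1} and \eqref{eq_vbup}, this gives $\|\widehat D\|_F^2\le Cn\log n$. Then Lemma~\ref{lem_gauge}, \eqref{eq_L2} and \eqref{eq_L3} give $\log\cL(\widehat D)\le\lambda\|P\cE\|_F^2+o(n)$.

Let ${\rm Ent}$ denote the differential entropy under $\widehat q$. Dropping the divergence of the scales and using \eqref{eq_exp}, we get
$$ \cK(\widehat q,\pi)\ge-{\rm Ent}(U,V)+\sum_\ell\left[m_1\log\frac{e\|\widehat U_\ell\|_1}{m_1}+m_2\log\frac{e\|\widehat V_\ell\|_1}{m_2}\right]. $$
For a real random variable $\zeta$ and $b>0$, comparison with a Gaussian density gives
$$ \lambda b^2{\rm Var}(\zeta)-{\rm Ent}(\zeta)\ge\log(b/c_\lambda). $$
Apply this to each entry and add up. We obtain
$$ \cF(\widehat q)\ge-\Lambda+\Psi^{\rm diag}(\widehat U,\widehat V)-o(n). $$
By \eqref{eq_Jd} and \eqref{eq_vbup}, the matrix $G$ attached to $(\widehat U,\widehat V)$ satisfies $J^{\rm diag}(G)\le J^{\rm diag}(G^1)+o(1)$. Hence $\dist(G,\cP)\ge c$, and \eqref{eq_d} ends the proof. \qed

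\end{document}
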